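# A SHORT PROOF, AND A CORRECTION, OF A CONSISTENCY THEOREM FOR INSTANCE-INDEPENDENT LABEL NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can discriminators that compare the entropies of relabeled datasets reveal a noise transition matrix? The main theorem of Huang & Chong (2021) asserts that a certain estimator built from such discriminators is consistent. We prove that theorem, exactly as stated, in a few lines. The proof is short because one of the hypotheses can never hold. We then show that the intended, non-vacuous statement is false, even for two classes and ideal discriminators. Finally, we give a corrected theorem with an elementary proof. Under the discriminator assumptions of the original appendix, a different estimator recovers the matrix up to the order of its rows, with exponentially small error. When the diagonal is dominant, it recovers the order too.

## 1 INTRODUCTION

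Many methods for learning from a noisy dataset $\mathcal D$ need its noise transition matrix $Q_{\mathcal D}$. This matrix has been estimated from anchor points or approximate anchor points (Patrini et al., 2017; Xia et al., 2019), from the labels of neighboring instances (Zhu et al., 2021), and from label frequencies on nearly pure subsets (de Juan et al., 2026). Liu et al. (2022) study when it is identifiable.

Huang & Chong (2021), henceforth HC, proposed to add label noise until a discriminator cannot tell the dataset from a randomly labeled one, and then to solve a linear system for $Q_{\mathcal D}$. Their Theorem 2.6 states that this procedure is consistent. Their argument uses joint typicality, a new notion of entropy, and a long chain of auxiliary results. We know of no other proof, and of no earlier correction.

Our results are the following.

- We prove HC's Theorem 2.6 as stated, using none of their lemmas (Theorem 2.4). **The theorem is vacuous**, and our proof consists of showing this.
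- **We do not prove the intended consistency claim, because it is false.** Once the impossible hypothesis is relaxed, the claim fails both as a joint limit (Theorem 4.1) and in the order of limits used in HC's appendix (Theorem 4.2).
- We prove consistency, with a rate, for a new estimator that uses the same discriminators (Theorem 3.1). The result holds up to row order, and uses one assumption that HC state only in their appendix. Neither qualification can be dropped (Proposition 4.3).

The framework is HC's. Our estimator uses it to simulate same-cluster queries (cf. Ashtiani et al., 2016), and then runs the standard partition-learning procedure of Reyzin & Srivastava (2007). Exact score oracles are already known to leak hidden labels in the case of log-loss (Whitehill, 2017; Aggarwal et al., 2021). The ambiguity of row order, and its resolution by a dominant diagonal, are also well known (Zhu et al., 2021; Liu et al., 2022).

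## 2 The Information-theoretic Framework

This section restates HC's definitions and their theorem.

### 2.1 Entropy of relabeled datasets

Write $[N]=\{1,\dots,N\}$. The dataset $\mathcal D$ has $N$ instances, $k\ge2$ classes, given labels $y\in[k]^N$, and fixed but unknown correct labels $z\in[k]^N$. Class $i$ is the set $Z_i=\{v:z_v=i\}$, of size $N_i\ge1$. Put $p_i=N_i/N$ and $\zeta=\min_i p_i$.

We identify a relabeled dataset with its *labeling* $w\in[k]^N$. Let $n_{ij}(w)$ count the $v\in Z_i$ with $w_v=j$. The transition matrix and the entropy of $w$ are

$$Q_w=[q^w_{ij}]=\Big[\frac{n_{ij}(w)}{N_i}\Big],\qquad H(w)=-\sum_i p_i\sum_j q^w_{ij}\log q^w_{ij},$$

where $0\log0=0$. The target is $Q_{\mathcal D}=Q_y=[q_{ij}]$.

Let $\|A\|$ be the largest absolute entry of $A$. The distance up to row order is $\operatorname{dist}(A,B)=\min_P\|PA-B\|$, where $P$ ranges over permutation matrices. Let $U$ be the $k\times k$ matrix with all entries $1/k$.

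### 2.2 Baselines and increments

A *baseline* is a uniformly random labeling. Its transition matrix is written $[\frac1k(1+E'_{ij})]$.

For $\alpha\in[0,1]^k$, an *$\alpha$-increment* is formed from $y$ as follows. For each $j$, choose a uniformly random fraction $\alpha_j$ of the instances with given label $j$. Give each of them, independently, a uniformly random different label. The resulting transition matrix has entries

$$q_{ij}(1-\alpha_j)+(1+E''_{ij})\sum_{t\ne j}\frac{q_{it}\alpha_t}{k-1}.\tag{1}$$

These expressions define the random errors $E'$ and $E''$. If a fraction $\alpha_j$ does not correspond to a whole number of instances, we round it down to one that does.

The mean of the matrix (1) is $Q_{\mathcal D}T_\alpha$. Here $T_\alpha$ has $(j,j)$ entry $1-\alpha_j$, and $(t,j)$ entry $\alpha_t/(k-1)$ for $t\ne j$.

### 2.3 Intuition for why adding noise is not enough

Let $\alpha=(a,\dots,a)$ and $\lambda=1-\frac{ak}{k-1}>0$. Then $T_\alpha=\lambda I+(1-\lambda)U$, so

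$$Q_{\mathcal D}T_\alpha-U=\lambda\,(Q_{\mathcal D}-U).\tag{2}$$

For small $\lambda$, an increment therefore resembles a baseline whatever $Q_{\mathcal D}$ is. But the equation $XT_\alpha=U$ has only the solution $X=U$. Solving it magnifies errors by $1/\lambda$, which cancels the gain in (2).

This is where HC's argument breaks. The last step in the proof of their Theorem B.9 applies the solution map to an error bound without accounting for the norm of that map.

### 2.4 Discriminators and the original estimator

Let $g$ assign to each labeling $w$ a random vector $g(w)\in\mathbb R^d$ with finite mean. The *typical set* $\Lambda^{(r)}_\varepsilon(g(w))$ consists of the $r$-tuples of possible values of $g(w)$ whose average is within $\varepsilon$ of $\mathbb E\,g(w)$ in every coordinate.

**Definition 2.1** (HC, Definitions 2.3 and 2.4). The function $g$ is *separable* if, whenever $H(b)\ne H(w)$ and $\varepsilon>0$, the sets $\Lambda^{(r)}_\varepsilon(g(b))$ and $\Lambda^{(r)}_\varepsilon(g(w))$ are disjoint for some $r$. Given $r\ge1$ and $\beta>0$, the *discriminator* $\Phi_b$ *accepts* $w$ when $\Lambda^{(r)}_\beta(g(b))$ meets $\Lambda^{(r)}_\beta(g(w))$.

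**Definition 2.2** (HC, Definitions B.1 and B.4). Put

$$H(b\wedge w)=-\sum_ip_i\sum_j|q^b_{ij}-q^w_{ij}|\log|q^b_{ij}-q^w_{ij}|.$$

We call $\Phi_b$ *sufficient* if, for some $\delta'>0$, it accepts every $w$ with $H(b\wedge w)<\delta'$.

Sufficiency does not appear in HC's Theorem 2.6. It is assumed in their Theorem B.14, which they present as the precise form of that theorem.

**Definition 2.3** (HC, Definition 2.5). Let $c=(k-1)/k$. An *$\alpha$-sequence* is a finite or infinite list of distinct vectors of $[0,c)^k$ that is nondecreasing in every coordinate. It is *valid* when it is a subsequence of an infinite $\alpha$-sequence whose terms are dense in $[0,c]^k$.

**Algorithm 1** (HC's estimator). The inputs are integers $r,m,n,\ell\ge1$, a threshold $\beta>0$, a function $g$, and a list $\Omega=(\alpha^{(1)},\dots,\alpha^{(\ell)})$. Perform $m$ rounds of the following steps.

1. Draw a baseline $b$. For each $s\le\ell$, draw $n$ independent $\alpha^{(s)}$-increments.
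2. Select the least $s$ for which $\Phi_b$ accepts one of these increments, and put $\alpha=\alpha^{(s)}$. If there is no such $s$, end the round.
3. Repeat $n$ times: draw fresh copies of $E'$ and $E''$ for this $\alpha$, and store the solution $[x_{ij}]$ of the following system if it is unique:
$$\frac{1+E'_{ij}}k=x_{ij}(1-\alpha_j)+(1+E''_{ij})\sum_{t\ne j}\frac{x_{it}\alpha_t}{k-1}\qquad(i,j\in[k]).\tag{3}$$

Return the mean $\hat Q_{\mathcal D}$ of the stored matrices, if there are any.

**Theorem 2.4** (HC, Theorem 2.6). *If $g$ is separable and $\Omega$ is a valid $\alpha$-sequence, then the output of Algorithm 1 tends to $Q_{\mathcal D}$ in probability as $r,m,n,\ell,N\to\infty$.*

The reason is that a monotone sequence cannot be dense in a cube, so no $\Omega$ is valid. Appendix A gives the proof.

## 3 Realization of the Framework Using Swaps

For a labeling $b$ and instances $u,v$, let $b^{uv}$ be $b$ with the labels of $u$ and $v$ exchanged. A swap within a class leaves the transition matrix unchanged, whereas a swap across classes often changes the entropy. A discriminator can therefore test whether two instances belong to the same class.

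**Algorithm 2** (swap estimator). The inputs are $r,m,\beta$ and $g$. Start with $R=[N]$ and empty sets $C_1,\dots,C_k$. For $t=1,\dots,k$, as long as $R$ is nonempty:

1. Take the *pivot* $u=\min R$, and draw $m$ fresh independent baselines.
2. Let $C_t$ consist of the $v\in R$ such that $\Phi_b$ accepts $b^{uv}$ for each of these baselines $b$.
3. Remove $C_t$ from $R$.

Form the matrix whose row $t$ lists the relative frequencies of the given labels $y$ on $C_t$, using a uniform row if $C_t$ is empty. Reorder its rows to maximize the trace, and return the result $\tilde Q_{\mathcal D}$.

**Theorem 3.1.** *Fix $r\ge1$ and $\beta>0$. Suppose that $g$ is separable, every $\Phi_b$ is sufficient, and every class has at least two instances. Put $\theta=ke^{-m/(2k)}$. Then:*

*(i) $\mathbb E\operatorname{dist}(\tilde Q_{\mathcal D},Q_{\mathcal D})\le\theta/\zeta$.*

*(ii) With probability at least $1-N\theta$, the sets $C_t$ are exactly the classes.*

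*(iii) If $q_{ii}\ge q_{ij}+\gamma$ for all $i\ne j$, where $\gamma>0$, then for $0<\varepsilon\le\gamma/2$,*
$$\Pr\big(\|\tilde Q_{\mathcal D}-Q_{\mathcal D}\|\ge\varepsilon\big)\le\frac{\theta}{\zeta\varepsilon}.$$

Thus one limit, $m\to\infty$, replaces five. The convergence is uniform in $N$ when $\zeta$ is bounded below. Parts (i) and (ii) assume nothing about $Q_{\mathcal D}$. The proof is in Appendix B.

## 4 Counterexamples

The distribution of $E''$ depends on the unknown matrix. In the next two theorems we nevertheless let Algorithm 1 sample from it exactly. Proofs are in Appendix C.

**The joint limit.** The first result allows any list $\Omega$ in $[0,c)^k$, so it applies however validity is redefined.

**Theorem 4.1.** *Fix $k,r,m,n,\ell$ and a list $\Omega$ of $\ell$ vectors in $[0,c)^k$. Consider datasets with $\min_iN_i\to\infty$ and $Q_{\mathcal D}\to Q$. Suppose that $Q$ has positive entries, and that two of its rows differ by $\rho>0$ in some coordinate. Then, for any discriminators,*

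$$\Pr\big(\text{Algorithm 1 returns }\hat Q_{\mathcal D}\text{ with }\operatorname{dist}(\hat Q_{\mathcal D},Q_{\mathcal D})\le\rho/4\big)\to0.$$

Since $r,m,n,\ell$ may be fixed as large as we please, convergence fails as a joint limit.

**The iterated limit.** HC's Corollaries B.15 and B.16 take $r$ and $\ell$ large, and then send $n$, $m$ and $N$ to infinity in that order. For $N=8h$, let $\mathcal D_*$ be a dataset with two classes of size $4h$ and transition matrix

$$Q_*=\begin{pmatrix}3/4&1/4\\1/4&3/4\end{pmatrix}.$$

The ideal choice $g=H$ is separable and gives sufficient discriminators (Lemma C.2).

**Theorem 4.2.** *Run Algorithm 1 on $\mathcal D_*$ with $g=H$, or with any discriminators $\Phi_b$ that depend on their input $w$ only through $H(w)$. Let $\alpha^{(s)}=(a_s,a_s)$, where $0\le a_1<\dots<a_\ell<\frac12$ and some $a_s$ lies in $[\frac14,\frac13]$. Then, for all values of the remaining parameters,*

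$$\Pr\big(\text{Algorithm 1 returns }\hat Q_{\mathcal D}\text{ with }\operatorname{dist}(\hat Q_{\mathcal D},Q_*)\le\tfrac18\big)\le m(1-2^{-N})^n+\frac{272}{\sqrt N}.$$

In HC's order of limits, the right side tends to $0$.

The theorem covers every sufficiently fine grid on $[0,\frac12)$, and also the sequence $a_s=\frac12-2^{-s-1}$. That sequence satisfies both natural repairs of Definition 2.3. Its vectors increase to the corner $(c,c)$, and they form a subsequence of a dense sequence that is not required to be monotone.

**Limits of any repair.** The last result explains the two qualifications in Theorem 3.1.

**Proposition 4.3.** *Let $k=2$ and $N=8h$. Consider any randomized procedure that computes a matrix $\hat Q$ from the instances, the given labels and $g$.*

*(i) For some dataset, and some separable $g$ with sufficient discriminators, $\Pr(\|\hat Q-Q_{\mathcal D}\|\ge\frac14)\ge\frac12$.*

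*(ii) For some dataset with dominant diagonal, and some separable $g$, $\Pr(\operatorname{dist}(\hat Q,Q_{\mathcal D})\ge\frac18)\ge\frac12$.*

*In both cases $\zeta=\frac12$.*

## 5 Concluding Remarks

HC's theorem holds as stated only because it has no admissible inputs. A consistency theorem does follow from their assumptions on discriminators, once increments are replaced by swaps. Its proof needs neither the asymptotic equipartition property nor a linear system.

These assumptions are very strong. By Theorem 3.1(ii), they determine the correct partition of the entire dataset. We therefore do not claim that discriminators trained in practice satisfy them, or that Algorithm 2 is practical. Nor do our counterexamples concern HC's experimental numbers, which come from a modified procedure that uses a prior estimate of the matrix.

## APPENDIX

The three sections below are independent of one another.

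- Section A proves HC's theorem as stated.
- Section B proves the corrected theorem.
- Section C verifies the counterexamples.

## A PROOF OF THEOREM 2.4

A dense subset of $[0,c]^k$ contains a vector $\alpha$ with $\alpha_1<c/2<\alpha_2$ and a vector $\alpha'$ with $\alpha'_2<c/2<\alpha'_1$, since each condition defines a nonempty open subset of the cube. These two vectors are incomparable coordinate-wise, whereas any two terms of an $\alpha$-sequence are comparable. Hence no valid $\alpha$-sequence exists, and the theorem holds vacuously. $\square$

## B PROOF OF CONSISTENCY OF THE SWAP ESTIMATOR

### B.1 What the discriminators detect

**Lemma B.1.** *If $\Phi_b$ is sufficient, it accepts every $w$ with $Q_w=Q_b$. If $g$ is separable, $\Phi_b$ rejects every $w$ with $H(w)\ne H(b)$.*

*Proof.* If $Q_w=Q_b$, then $H(b\wedge w)=0$, which gives the first claim.

Now suppose that $\Phi_b$ accepts $w$. Then $g(b)$ and $g(w)$ have a common possible value $x$. Take $\varepsilon$ larger than the distances from $x$ to both means. Constant tuples $(x,\dots,x)$ of every length then lie in both $\varepsilon$-typical sets. Separability forces $H(w)=H(b)$. $\square$

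**Lemma B.2.** *Suppose that every class has at least two instances, and let $b$ be a baseline. If $z_u=z_v$, then $Q_{b^{uv}}=Q_b$. If $z_u\ne z_v$, then $\Pr(H(b^{uv})\ne H(b))\ge\frac1{2k}$.*

*Proof.* A swap within a class changes no count, which gives the first claim.

For the second, put $\varphi(x)=x\log x$ and $\psi(x)=\varphi(x+1)-\varphi(x)$. Since $\varphi$ is strictly convex, $\psi$ is strictly increasing. For every labeling $w$,

$$NH(w)=\sum_i\varphi(N_i)-\sum_{i,j}\varphi(n_{ij}(w)).$$

Write $i=z_u$, $i'=z_v$, $j=b_u$ and $j'=b_v$. Let $\nu$ be the table of counts of $b$ with $u$ and $v$ omitted. Then

$$N\big(H(b^{uv})-H(b)\big)=\psi(\nu_{ij})-\psi(\nu_{ij'})+\psi(\nu_{i'j'})-\psi(\nu_{i'j}).\tag{4}$$

Fix $u'\in Z_i\setminus\{u\}$, and condition on all labels except $b_{u'}$. With probability at least $\frac12$ we have $j\ne j'$. In that case, changing $b_{u'}$ from $j'$ to $j$ raises $\nu_{ij}$, lowers $\nu_{ij'}$, and leaves row $i'$ unchanged. This strictly increases (4). So (4) is nonzero for at least one of the $k$ equally likely values of $b_{u'}$. $\square$

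### B.2 Proof of Theorem 3.1

Condition on the rounds before round $t$. By Lemmas B.1 and B.2, $C_t$ contains every remaining instance of the pivot's class. Any other remaining instance enters $C_t$ with probability at most $(1-\frac1{2k})^m\le e^{-m/(2k)}$.

Each round thus exhausts the class of its pivot. So the pivots come from distinct classes, and the sets $C_t$ partition $[N]$. Renumber the sets so that the one with its pivot in $Z_i$ is $C_i$, giving any unused indices to the empty sets.

Let $M$ count the instances $v\notin C_{z_v}$. Each of them joined a pivot from another class in one of at most $k$ rounds. Hence

$$\mathbb E\,M\le N\theta.\tag{5}$$

Part (ii) follows from Markov's inequality.

Let $F=[f_{ij}]$ be the matrix of frequencies in the new numbering. The quantities $\mathbf 1[y_v=j]-f_{ij}$ lie in $[-1,1]$. Their sum over $v\in C_i$ is $0$, and their sum over $v\in Z_i$ is $N_i(q_{ij}-f_{ij})$. Subtracting the two sums gives

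$$N_i\,|q_{ij}-f_{ij}|\le|C_i\,\triangle\,Z_i|\le M.$$

With (5), this yields $\mathbb E\|F-Q_{\mathcal D}\|\le\theta/\zeta$. Since $\tilde Q_{\mathcal D}$ is a row permutation of $F$, part (i) follows.

For (iii), suppose that $\|F-Q_{\mathcal D}\|<\varepsilon\le\gamma/2$. Each row of $F$ then has its unique largest entry on the diagonal. So $F$ is the only ordering of its rows with maximal trace, and $\tilde Q_{\mathcal D}=F$. By Markov's inequality, the supposition fails with probability at most $\theta/(\zeta\varepsilon)$. $\square$

## C VERIFICATION OF THE COUNTEREXAMPLES

### C.1 Two preliminary facts

**Lemma C.1.** *For a baseline or an increment $w$, we have $\operatorname{Var}(q^w_{ij})\le1/(4N_i)$.*

*Proof.* The entry $q^w_{ij}$ is an average of $N_i$ indicators $\mathbf 1[w_v=j]$, so it suffices to show that their covariances are nonpositive. For a baseline, the indicators are independent. For an increment, they are independent across different given labels. Within one given label, the covariance is $1$ or $(k-1)^{-2}$ times the covariance of the two indicators of being chosen. The latter is nonpositive for sampling without replacement. $\square$

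**Lemma C.2.** *The function $g=H$ is separable. For all $r$ and $\beta$, its discriminator $\Phi_b$ accepts $w$ exactly when $H(w)=H(b)$, and is sufficient.*

*Proof.* Each typical set of $g(w)$ consists of the single tuple $(H(w),\dots,H(w))$. This gives separability and the acceptance rule.

If $H(b\wedge w)=0$, then every $|q^b_{ij}-q^w_{ij}|$ is $0$ or $1$. Corresponding rows of $Q_b$ and $Q_w$ are then either equal or both point masses, so $H(b)=H(w)$. For sufficiency, take $\delta'$ below the finitely many positive values of $H(b\wedge w)$. $\square$

### C.2 Proof of Theorem 4.1

First, $T_\alpha$ is invertible for $\alpha\in[0,c)^k$. Indeed, $xT_\alpha=0$ says that

$$x_j\Big(1-\frac{\alpha_j}{c}\Big)=-\frac1{k-1}\sum_t x_t\alpha_t\quad\text{for every }j,$$

so all the $x_j$ have the same sign. The rows of $T_\alpha$ sum to $1$, so also $\sum_jx_j=0$. Hence $x=0$.

Fix $\alpha\in\Omega$. Every given label occurs a number of times tending to infinity, so the effect of rounding $\alpha$ vanishes. By Lemma C.1, $E'\to0$ in probability. If $\alpha_t=0$ for all $t\ne j$, then $E''_{ij}$ does not occur in (3). Otherwise its coefficient in (1) has a positive limit, so Lemma C.1 gives $E''_{ij}\to0$ in probability.

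The coefficients of (3) thus converge in probability to those of the nonsingular system $XT_\alpha=U$. Its solution therefore converges in probability to $UT_\alpha^{-1}$, whose rows are all equal.

The list $\Omega$ is fixed, and at most $mn$ matrices are stored. So, for every $\varepsilon>0$, the probability of returning a matrix with two rows differing by more than $\varepsilon$ tends to $0$. But $\operatorname{dist}(\hat Q_{\mathcal D},Q_{\mathcal D})\le\rho/4$ requires two rows of $\hat Q_{\mathcal D}$ to differ by at least $\rho/2-o(1)$. $\square$

### C.3 Proof of Theorem 4.2

Fix $s_*$ with $a_{s_*}\in[\frac14,\frac13]$.

**Indices above $s_*$ are rarely selected.** For $s\ge s_*$, an increment flips $f=\lfloor4ha_s\rfloor$ instances of each given label, where $h\le f\le2h$. Let $A$ and $B$ count the flipped instances of class 1 with given label 1 and 2, respectively. The possible pairs are all integer pairs with $f-h\le A\le f$ and $0\le B\le h$.

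With $t=h-A+B$, the new table of counts is

$$\begin{pmatrix}2h+t&2h-t\\2h-t&2h+t\end{pmatrix},\qquad h-f\le t\le3h-f.$$

Its entropy depends only on $|t|$, whose possible values are exactly $0,1,\dots,3h-f$. This set shrinks as $f$ grows. So every entropy attainable at an index above $s_*$ is also attainable at $s_*$.

If a round selects an index above $s_*$, then $\Phi_b$ accepts some possible $\alpha^{(s_*)}$-increment, and all $n$ draws at $s_*$ missed it. An increment is uniform on at most $2^N$ labelings. The probability that this happens in any round is therefore at most $m(1-2^{-N})^n$.

**The other indices give the wrong answer.** Suppose that a round selects $s\le s_*$, and let $a\le\frac13$ be the rounded value of $a_s$. Consider one draw of the errors.

Put $\xi=E'_{11}/2$, and let $\eta$ be the deviation of the $(1,1)$ entry of (1) from its mean. Then $|\eta|\le1$. By Lemma C.1, both $\mathbb E|\xi|$ and $\mathbb E|\eta|$ are at most $(2N)^{-1/2}$. Since rows sum to $1$, formula (1) gives $aE''_{11}=4\eta$ and $aE''_{12}=-4\eta/3$. The equations (3) for the first row become

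$$\begin{pmatrix}1-a&a+4\eta\\a-\frac43\eta&1-a\end{pmatrix}\begin{pmatrix}x_{11}\\x_{12}\end{pmatrix}=\begin{pmatrix}\frac12+\xi\\\frac12-\xi\end{pmatrix}.$$

The determinant is

$$\Delta=1-2a-\frac{a^2}3+\frac{(4\eta-a)^2}3\ge\frac8{27}>\frac14.$$

By symmetry, the same bound holds for the second row. So (3) always has a unique solution, and no draw is discarded. Cramer's rule gives

$$\Big|x_{11}-\frac12\Big|=\frac{\big|(1-a)(\xi-2\eta)+(a+4\eta)(\xi-\frac23\eta)\big|}{\Delta}\le24\big(|\xi|+|\eta|\big).$$

Hence $\mathbb E|x_{11}-\frac12|\le34/\sqrt N$.

**Conclusion.** Condition on the selections of all rounds. Suppose that at least one index is selected and that none exceeds $s_*$. The errors are drawn afresh, so the last bound also holds for the $(1,1)$ entry of the average $\hat Q_{\mathcal D}$.

If $\operatorname{dist}(\hat Q_{\mathcal D},Q_*)\le\frac18$, this entry is within $\frac18$ of $\frac14$ or of $\frac34$, and hence at least $\frac18$ from $\frac12$. By Markov's inequality, that has conditional probability at most $272/\sqrt N$. Adding the probability from the first step proves the theorem. $\square$

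### C.4 Proof of Proposition 4.3

We use the standard two-point argument. In each part, two datasets give the procedure identical inputs, so its output has the same distribution on both.

(i) Take $\mathcal D_*$ and the dataset obtained by exchanging the names of its two correct classes. They have the same instances, given labels and function $g=H$, and Lemma C.2 applies to both. Their matrices differ by $\frac12$ in norm. The events that $\hat Q$ is at norm distance less than $\frac14$ from each are disjoint, so one has probability at most $\frac12$.

(ii) Take $\mathcal D_*$ and the dataset with the same instances and given labels in which $z=y$. Their matrices are $Q_*$ and $I$, and $\operatorname{dist}(Q_*,I)=\frac14$. The deterministic function $g(w)=\sum_v2^vw_v$ is injective on $\{1,2\}^N$, so it is separable for both datasets. The events $\operatorname{dist}(\hat Q,Q_*)<\frac18$ and $\operatorname{dist}(\hat Q,I)<\frac18$ are disjoint, so again one has probability at most $\frac12$. $\square$
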